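# The Depth of Equivariant Architectures for Evaluating Networks in Deep Weight Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Equivariant weight-space networks can simulate the forward pass of the MLP they receive, and their universality for functionals of that MLP rests on this ability. Known simulations traverse the MLP layer by layer, although every equivariant layer has global access to the weights. We determine how far this can be improved. For ReLU MLPs with $M$ layers and width $d\ge4$, Deep Weight-Space Networks need exactly $M-1$ hidden layers. With one layer fewer, they cannot separate a particular MLP computing the constant $0$ from one computing the constant $1$, whatever their channels and readout. For every continuous non-polynomial activation, the same threshold holds for equivariant networks of any fixed tensor order once $d$ is large. Orders that grow with $d$ do save layers. At order $\varepsilon d$, for small fixed $\varepsilon$, the depth needed for deep ReLU MLPs is $M/\log d$ up to a factor $O(\log\log d)$, while at order $4d$ it is at most $\lceil\log M\rceil$. The lower bounds extend to arbitrary hidden permutation representations of limited size.

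## 1. Introduction

Weight-space networks take the parameters of a neural network as their input. In many tasks, such as classifying an implicit neural representation (INR), the label depends only on the function that these parameters represent. Navon et al. (2023) introduced Deep Weight-Space Networks (DWSNets) for such tasks. They proved that DWSNets can approximate a forward pass of the input MLP, and deduced that they approximate Lipschitz functionals of the represented function.

Their simulation spends several equivariant layers on each layer of the input. It is not clear that this is needed, because a DWS-layer has a block between every pair of weight matrices, and the readout can combine pooled features from all layers at once. We therefore ask: *how many equivariant layers does it take to find out what an MLP computes?*

Locality alone does not settle the question. For a linear MLP, one can propagate from both ends and meet in the middle. With higher-order tensors, one can multiply the weight matrices in a balanced tree, or sum over all paths in a single layer.

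**Our approach.** We describe what equivariant layers of tensor order $k$ can compute by a color refinement that aggregates over $k$ neurons at once. We then construct MLPs that compute different constants and that this refinement separates only slowly. The first construction is a tree whose subtrees agree in their first $k$ moments. The second computes parities along an expander, and its width does not depend on $M$. In the other direction, we show that marking a small fraction of the neurons allows several layers to be evaluated together.

**Contributions.** (1) We find the exact depth at which DWSNets can simulate a forward pass. (2) We show that a tensor order independent of the width reduces this depth if and only if the activation is a polynomial. (3) We prove lower and upper bounds for growing order, which nearly match at order $\varepsilon d$. (4) We derive size lower bounds for all networks whose hidden layers are permutation representations.

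## 2. Previous Work

Forward-pass simulations were given by Navon et al. (2023), Lim et al. (2024) and Kalogeropoulos et al. (2024). Dayan et al. (2026) proved that the main permutation-equivariant weight-space architectures are equally expressive and approximate every continuous function-space functional. These results allow as many layers as the construction needs. Sarangi et al. (2026) proved universality for probing methods, which run the input network directly. We know of no earlier depth lower bound for the simulation.

Our parity construction descends from Cai et al. (1992) and is analyzed with bijections in the manner of Hella (1996). The closest constructions are the XOR systems of Berkholz and Nordström (2016) and the layered expanders of Grohe et al. (2023). We borrow expansion and closure arguments from this line of work. Its bounds concern Weisfeiler–Leman iterations, which replace one vertex at a time. An order-$k$ layer sums over $k$ vertices at once (see Geerts, 2020), so a direct transfer loses a factor of $k$ and does not give an exact threshold.

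He and Rossman (2022) proved lower bounds for invariant formulas that multiply permutation matrices, under the same group as ours. That problem has small invariant circuits of logarithmic depth. Dawar et al. (2026) used trees to obtain a quasipolynomial depth hierarchy for symmetric algebraic circuits. Our lower bounds allow arbitrary nonlinearities and constant approximation error. Our passage from size to tensor order follows the support method of Anderson and Dawar (2017). Our upper bound uses Zemlyachenko's valence reduction (Zemlyachenko et al., 1985).

## 3. Preliminaries

**Notation.** Logarithms are to base $2$, and $\{\!\{\cdot\}\!\}$ denotes a multiset. Bold letters are tuples, and $\mathbf{uw}$ is a concatenation.

**Multilayer perceptrons.** The input MLP has $M\ge3$ layers, hidden width $d$, a continuous activation $\sigma$ and a scalar output:
$$z_1=W_1x+b_1,\qquad z_{m+1}=W_{m+1}\sigma(z_m)+b_{m+1},\qquad f_v(x)=z_M.$$
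The vector $v=[W_m,b_m]_{m\le M}$ lies in the weight space $\mathcal V$. Let $U=U_1\sqcup\dots\sqcup U_{M-1}$ be the set of hidden neurons. The group $G=S_d^{M-1}$ permutes each $U_m$ and thereby acts on $\mathcal V$. Each entry of $v$ has at most two hidden *endpoints*. A neuron is *idle* if its bias and incident weights are zero. All our examples are padded to width $d$ with idle neurons.

**Equivariant networks.** A network with $L$ hidden layers is a map
$$F=h\circ A_{L+1}\circ\phi_L\circ A_L\circ\dots\circ\phi_1\circ A_1 .$$
Here $A_\ell:\mathbb R^{\Omega_{\ell-1}}\to\mathbb R^{\Omega_\ell}$ is affine and equivariant, and the $\Omega_\ell$ are finite $G$-sets. The set $\Omega_0$ indexes the entries of $v$, and $G$ acts trivially on $\Omega_{L+1}$. The maps $\phi_\ell$ act entrywise, and $h$ is the readout.

The network has *order $k$* if every hidden $\Omega_\ell$ is a disjoint union of orbits of tuples of at most $k$ hidden neurons. We always take $k\ge2$. Orbits may repeat, so the number of channels is unrestricted. DWSNets are the order-$2$ networks whose hidden layers consist of copies of $\Omega_0$.

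In upper bounds, $\phi_\ell$ is the ReLU and $h$ is a ReLU MLP. In lower bounds, both are arbitrary functions.

**Evaluation depth.** Let $L_k=L_k(M,d,\sigma)$ be the least $L$ such that, for every $x$, order-$k$ networks with $L$ hidden layers approximate $v\mapsto f_v(x)$ uniformly on compact sets.

The same depth suffices for every continuous functional of $f_v$ on a compact input domain. Indeed, by the Stone–Weierstrass theorem, such a functional is uniformly close to a polynomial in finitely many evaluations. The evaluations can be computed in parallel and the polynomial in the readout.

**Fooling pairs.** A *fooling pair* for a class of networks is a pair $v^0,v^1$ such that
$$f_{v^0}\equiv0,\qquad f_{v^1}\equiv1,\qquad F(v^0)=F(v^1)\ \text{ for every }F\text{ in the class}.$$
Every such $F$ has error at least $1/2$ for point evaluation, for the mean of $f_v$, and for its supremum norm. Supplying $x$ as a further input does not help, since a fixed $x$ acts as a bias term.

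## 4. Color Refinement on Neural Networks

Fix $k$. The *atomic type* $\chi^0_v(\mathbf u)$ of a tuple of at most $k$ hidden neurons records:

- the layers of its neurons and the equalities among them;
- the entries of $v$ whose hidden endpoints all lie in $\mathbf u$;
- the sum of incoming weights and the sum of outgoing weights at each neuron of $\mathbf u$;
- the sum of $v$ over each $G$-orbit of entries.

A *selection* from a tuple is a tuple of length at most $k$ formed from its positions. Define
$$\chi^{r+1}_v(\mathbf u)=\Big\{\!\!\Big\{\ \big(\chi^r_v(\mathbf z)\big)_{\mathbf z\text{ a selection from }\mathbf{uw}}\ :\ \mathbf w\in U^k\Big\}\!\!\Big\},$$
with selections listed in a fixed order. The empty tuple $\varnothing$ is allowed. Two facts follow directly from the definition.

- **(R1)** $\chi^r_v(\mathbf u)$ determines $\chi^{r'}_v(\mathbf z)$ for every $r'\le r$ and every selection $\mathbf z$ from $\mathbf u$.
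- **(R2)** If $|\mathbf u|+i\le k$, then $\chi^{r+1}_v(\mathbf u)$ determines $\{\!\{\chi^r_v(\mathbf{uw}):\mathbf w\in U^i\}\!\}$.

The next lemma adapts the usual correspondence between graph networks and color refinement, with an exact count of layers.

**Lemma 4.1 (Layers and rounds).**

1. *The output of an order-$k$ network with $L$ hidden layers is a function of $\chi^L_v(\varnothing)$.*
2. *If $\chi^r_v(\varnothing)$ determines $f_v$ for all $v\in\mathcal V$, then $L_{2k}\le r$.*

The proof is in Appendix A. One round also determines the result of any multiset aggregation over $k$-tuples, such as max-pooling, message passing or softmax attention. Our order-$k$ lower bounds therefore apply to architectures built from these operations, with each sequential aggregation, including the final pooling, counted as one round.

## 5. The Depth of a Forward Pass in Weight Space

### 5.1 Overview and Main Results

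We start with the architecture of Navon et al.

**Theorem 5.1 (The exact depth of DWSNets).**

1. *For every continuous $\sigma$ and every $x$, DWSNets with $M-1$ hidden layers approximate $v\mapsto f_v(x)$ uniformly on compact sets. For the ReLU, with input dimension at most $d$ and all entries of $v,x$ in $[-1,1]$, error $\epsilon\le1$ is achieved with $(d^M/\epsilon)^{O(1)}$ channels.*
2. *For the ReLU and $d\ge4$, DWSNets with at most $M-2$ hidden layers have a fooling pair with entries in $\{-1,0,1\}$.*

The pair carries two bits along two wires and takes their parity in the last hidden layer. The parity prevents useful information from flowing backward, so the computation cannot meet in the middle. Appendix B gives the proof.

Higher-order layers can shortcut these two wires. Our main result is that they cannot shortcut every MLP.

**Theorem 5.2 (Fixed order helps only for polynomial activations).**

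1. *Let $\sigma$ be continuous and not a polynomial, and let $d\ge(2k)^{6M}$. Then order-$k$ networks with at most $M-2$ hidden layers have a fooling pair, and*
$$L_k=M-1 .$$
*For the ReLU, the pair has entries in $[-1,1]$.*
2. *If $\sigma$ is a polynomial, there is a $k$ depending only on $M$ and $\deg\sigma$ such that $L_k\le1$ for all $d$.*

The third result covers MLPs of any depth at a given width.

**Theorem 5.3 (Order versus depth).** *Let $j\ge1$ be an integer.*

1. *For the ReLU, if $d\ge k\,2^{68k^{1/j}}$, then $L_k\ge(M-1)/j$. Shallower order-$k$ networks have a fooling pair with entries in $\{-1,0,1\}$.*
2. *For every continuous $\sigma$, if $k\le d\le k^{1+1/(2j)}/(68j)$, then $L_k\le3\lceil M/j\rceil+2$.*
3. *For every continuous $\sigma$, $L_{4d}\le\lceil\log M\rceil$.*

For the ReLU and large $d$, these theorems give the following regimes. Here $c>0$ is an absolute constant.

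| Order | Evaluation depth |
|---|---|
| $2\le k\le\max\{c\log d,\ \tfrac12d^{1/(6M)}\}$ | exactly $M-1$ |
| $k=\lfloor\varepsilon d\rfloor$, for fixed $0<\varepsilon\le c$ | $\Omega(M/\log d)$ and $O(1+M\log\log d/\log d)$ |
| $k\ge4d$ | at most $\lceil\log M\rceil$ |

The first row uses Theorem 5.2 and Theorem 5.3(1) with $j=1$. The second uses Theorem 5.3(1) with $j=\lceil\log k\rceil$ and Theorem 5.3(2) with $j=\lfloor\log d/(4\log\log d)\rfloor$.

### 5.2 Moment-Matching Trees

Theorem 5.2 starts from a solution of the classical Prouhet–Tarry–Escott problem: disjoint sets $P,Q\subseteq\{0,\dots,R\}$ with equal power sums up to degree $k$. The MLP is a tree whose nodes carry labels in $\{0,\dots,R\}$. A node with label $a$ has $a$ children of each label in $P$ and $R-a$ children of each label in $Q$.

A non-polynomial activation distinguishes $P$ from $Q$, so the MLP recovers each label from the labels of the children. On the other hand, a count of $k$-tuples below a child is a polynomial of degree at most $k$ in that child's label. Its sum over all children does not depend on $a$. One round of refinement can therefore reveal the labels of one new layer, but not of two. Appendix C makes this precise.

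### 5.3 Trading Order for Depth

For the lower bound in Theorem 5.3, each gate takes the parity of about $k^{1/j}$ gates of the previous layer. By expansion, a linear relation that reaches down through $j$ layers involves more gates than one round can inspect. See Appendix D.

For the upper bound, we mark $O(d/\Delta)$ neurons in each of $j$ consecutive layers. The marks split the layers into groups, and the weights entering a neuron from a group are constant with at most $\Delta$ exceptions. A difference between two activations can then be certified by $\Delta^{O(j)}$ neurons, which fit in one tuple. See Appendix E.

### 5.4 Extension to Other Hidden Representations

Hidden layers need not be indexed by tuples. However, every small $G$-set is covered by short tuples, which yields the following bounds.

**Corollary 5.4 (Size lower bounds).** *There are absolute constants $c,d^*>0$ such that the following holds for $d\ge d^*$. Let $F$ be an equivariant network on arbitrary $G$-sets, with $L$ hidden layers of at most $N$ units each. Suppose that for some $x$, $|F(v)-f_v(x)|<1/2$ for all ReLU MLPs with entries in $[-1,1]$.*

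1. *If $L\le M-2$, then $N\ge\max\{\tfrac14\,2^{d^{1/(6M)}},\ d^{\,c\log d}\}$.*
2. *If $N\le2^{cd}$, then $L\ge(M-1)/\log d$.*

The proof is in Appendix F. For fixed $M$, removing one layer from the simulation in Theorem 5.1 thus raises the required size from $d^{O(1)}$ to $2^{d^{\Omega(1)}}$.

## 6. Conclusion and Future Work

The forward-pass simulation of Navon et al. can be compressed to $M-1$ hidden layers and no further. For wide MLPs with a non-polynomial activation, neither more channels, a stronger readout nor a higher fixed tensor order changes this number.

**Limitations.** The lower bounds are worst-case, and the examples have many tied weights. A continuous network that fails on a fooling pair also fails on a nearby open set, so discarding the null set of tied biases does not help. The bounds do not apply, however, to compact sets on which the biases in each layer are distinct. There, one round determines $v$ up to permutation, and the evaluation can be moved into the readout. They also do not cover probing or random neuron identifiers. The upper bounds in Theorem 5.3 use very large tensors and only delimit the possible lower bounds. We have not optimized constants.

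**Future work.** The width conditions in parts 1 and 2 of Theorem 5.3 are far apart for constant $j$. In particular, we do not know whether order $d^{0.01}$ saves a constant fraction of the layers for very deep MLPs. It would also be useful to know how many channels a shallow network needs on weights in general position.

## A. Proof of Lemma 4.1

**Part 1.** The coefficients of an affine equivariant map are constant on orbits of pairs of indices. If the domain consists of copies of $\mathcal V$, the output at $\mathbf u$ is therefore an affine combination of sums over the orbits of the stabilizer of $\mathbf u$. By inclusion–exclusion, it is an affine combination of

- (a) entries whose hidden endpoints all lie in $\mathbf u$;
- (b) row and column sums at neurons of $\mathbf u$;
- (c) sums over $G$-orbits.

The coefficients depend only on the channel and the orbit of $\mathbf u$. Hence the first hidden layer at $\mathbf u$ is a function of $\chi^0_v(\mathbf u)$.

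Suppose that hidden layer $\ell$ at each tuple $\mathbf w$ is a function of $\chi^{\ell-1}_v(\mathbf w)$. The next affine map sums these values with coefficients determined by the channels, the layers and the equality pattern of $\mathbf{uw}$. Selections of length two record the layers and equalities, and a sum over $U^i$ is a fixed multiple of a sum over $U^k$. So the output at $\mathbf u$ is a function of $\chi^\ell_v(\mathbf u)$. For $A_{L+1}$, take $\mathbf u=\varnothing$.

**Part 2.** Fix $v,v'$. We construct an order-$2k$ network with $r$ hidden layers, followed by an affine equivariant map, whose channels at each $\mathbf u$ determine $\chi^r(\mathbf u)$ on these two inputs.

For $r=0$, the atomic type is affine in the weights. For the next round, copy to $\mathbf{uw}$ the channels of all its selections. Only finitely many vectors occur, so one hidden ReLU layer and an affine map compute a one-hot encoding of the list of colors. Summing over $\mathbf w$ encodes the new color. Consecutive affine maps merge into one.

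The outputs at $\varnothing$ of such networks are continuous and separate every $v,v'$ with $f_v(x)\ne f_{v'}(x)$. By the Stone–Weierstrass theorem, on a compact set $f_v(x)$ is a uniform limit of polynomials in finitely many of these outputs. Run the networks in parallel and approximate the polynomial in the readout. ∎

## B. Proof of Theorem 5.1

**Part 1.** Let $\psi(z,w)=\sum_pa_p\operatorname{ReLU}(\alpha_pz+\beta_pw+\gamma_p)$ approximate $w\sigma(z)$ within $\delta$ on a sufficiently large box. Put $\hat z_1=W_1x+b_1$ and
$$\hat z_{m+1,i}=b_{m+1,i}+\sum_{i'}\psi\big(\hat z_{m,i'},W_{m+1}(i,i')\big).$$
Hidden layer $m$ stores the ReLU terms of this sum at entry $(i,i')$ of $W_{m+1}$. It also carries $v$ as $\operatorname{ReLU}(\pm v)$.

For fixed $x$, $\hat z_1$ is linear and equivariant in $v$, and $\hat z_{m+1}$ is linear and equivariant in hidden layer $m$. Broadcasting preserves these properties. So we have a DWSNet with $M-1$ hidden layers that outputs $\hat z_M$. By uniform continuity, $\hat z_M\to f_v(x)$ uniformly as $\delta\to0$.

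In the ReLU case, pre-activations are bounded by $(d+1)^M$, and the errors satisfy $e_{m+1}\le d(e_m+\delta)$. So $\delta=\epsilon/(Md^M)$ suffices. Rescale the box to the unit square, and let $\Lambda=d^{O(M)}$ bound the values and the Lipschitz constant of $w\sigma(z)$ there. After even periodic extension, Jackson's theorem gives a trigonometric polynomial of degree $O(\Lambda/\delta)$ within $\delta/2$. Each of its terms is a univariate function of a linear form. Replacing the terms by piecewise linear interpolants gives $\psi$ with $(\Lambda/\delta)^{O(1)}$ ReLUs.

**Part 2.** Each of the layers $1,\dots,M-2$ has four neurons $(i,a)$, where $i\in\{1,2\}$ is the *wire* and $a\in\mathbb F_2$. Set $W_1=0$ and $b_1(i,a)=1[a=0]$. Layers $2,\dots,M-2$ copy these four activations with identity weights and zero biases.

Layer $M-1$ has four *top* neurons $(a_1,a_2)\in\mathbb F_2^2$. Each has bias $1$ and weight $-1[a\ne a_i]$ from $(i,a)$. In $v^y$, its output weight is $1[a_1+a_2\ne y]$, and $b_M=0$. The top neuron $(0,0)$ has activation $1$ and the others have activation $0$, so $f_{v^y}\equiv y$.

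A shift $e\in\mathbb F_2^2$ sends $(i,a)$ to $(i,a+e_i)$, adds $e$ to top neurons, and fixes idle neurons. Call $e$ *$\ell$-good* for a tuple if

- $e_i=0$ whenever the tuple meets wire $i$ in a layer at most $\ell$;
- $e_1+e_2=1$ whenever the tuple contains a top neuron.

Let $1\le\ell\le M-2$, and let $e$ be $\ell$-good for the endpoints of an entry $\omega$. We claim that hidden layer $\ell$ at $\omega$ on input $v^0$ equals hidden layer $\ell$ at $\omega+e$ on input $v^1$. For $\ell=1$ this holds because the atomic types agree.

Assume the claim for $\ell$. Split the layers into *blocks*: each wire, the top neurons, and each idle neuron. Shifts permute every block. Every block, and every pair of blocks in adjacent layers, has an $\ell$-good shift. Take $0$ if the top block is not involved, and otherwise the unit vector of a wire that is not involved. So the sums (c) of Appendix A agree on the two inputs.

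Now let $\ell+1\le M-2$, and let $e$ be $(\ell+1)$-good for $\omega$. The terms (a) agree by induction. For the terms (b) at an endpoint $u$, we need, for each adjacent block, a shift that agrees with $e$ on $u$ and is $\ell$-good for $u$ together with that block.

- If $u$ is on wire $i$, keep $e_i$. Set the other coordinate to $1+e_i$ for the top block and to $0$ for any other block. When $e_i=1$, $u$ lies above layer $\ell+1$, so its neighbors lie above layer $\ell$.
- If $u$ is a top neuron, keep $e$. Its neighbors lie in layer $M-2>\ell$.
- If $u$ is idle, use any $\ell$-good shift of the block.

This proves the claim. The readout sees only the sums (c). These agree after any $\ell\le M-2$ hidden layers, including $\ell=0$. ∎

## C. Proof of Theorem 5.2

The first lemma combines the classical pigeonhole solution of the Prouhet–Tarry–Escott problem with the smoothing argument of Leshno et al. (1993).

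**Lemma C.1.** *There are disjoint nonempty sets $P,Q\subseteq\{0,\dots,R\}$, with $R\in P$ and $1\le R<8k^3$, such that*
$$\sum_{p\in P}\pi(p)=\sum_{q\in Q}\pi(q)\quad\text{for every polynomial }\pi\text{ of degree at most }k.\tag{1}$$
*If $\sigma$ is continuous and not a polynomial, there are $\alpha,\beta$ for which $s_P=\sum_{p\in P}\sigma(\alpha p+\beta)$ and $s_Q=\sum_{q\in Q}\sigma(\alpha q+\beta)$ differ.*

*Proof.* Let $n=8k^3$. The $i$-th power sum of a subset of $\{0,\dots,n-1\}$ takes at most $(2n)^{i+1}$ values. So there are at most $(2n)^{(k+1)(k+2)/2}<2^n$ vectors of power sums of degrees $0,\dots,k$, and two distinct subsets share one. Remove their intersection, and let $P$ be the remaining set that contains the largest element $R$.

By the Vandermonde determinant, the power sums of $P$ and $Q$ differ in some degree $i$. Suppose $s_P=s_Q$ for all $\alpha,\beta$. Every mollification $\tilde\sigma$ of $\sigma$ satisfies the same identity. Differentiating it $i$ times in $\alpha$ at $0$ gives $\tilde\sigma^{(i)}\equiv0$. Thus $\sigma$ is a locally uniform limit of polynomials of degree less than $i$, and is itself a polynomial. ∎

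**The MLPs.** The tree $T_y$ has its root in layer $M$, with label $yR$. A node with label $a$ in layer $m\ge2$ has $a$ children of each label in $P$ and $R-a$ children of each label in $Q$. The leaves are in layer $1$. Since $|P|=|Q|$, every internal node has $R|P|\le(2k)^6$ children, so the tree fits in width $d$.

Set $W_1=0$, and give a leaf with label $a$ the bias $\alpha a+\beta$. Give each hidden internal node the weight $\theta=\alpha/(s_P-s_Q)$ from each child and the bias $\beta-\theta Rs_Q$. Weights outside the tree are zero. By induction, the activations of the children of a node with label $a$ sum to
$$a(s_P-s_Q)+Rs_Q,$$
and a hidden node with label $a$ has pre-activation $\alpha a+\beta$. Give the root the weights $1/(R(s_P-s_Q))$ and the bias $-s_Q/(s_P-s_Q)$. The resulting MLP $v^y$ computes the constant $y$.

For the ReLU, take $\alpha=1/R$ and $\beta=1/R-1$. Then $s_P=1/R$ and $s_Q=0$, all tree weights equal $1$, and all biases lie in $[-1,1]$.

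**Patterns.** We count a node among its own ancestors. The *$s$-pattern* of a tuple records:

- the layers of its neurons, which are idle, and which are equal;
- for every two non-idle neurons, the layers in which they have a common ancestor;
- the labels of all ancestors in layers at most $s$.

**Lemma C.2.** *Let $1\le s\le M-2$, and let $\Pi$ be an $s$-pattern. The number of $\mathbf w\in U^k$ for which $\mathbf{uw}$ has $s$-pattern $\Pi$ in $v^y$ depends only on $\Pi$ and the $(s+1)$-pattern of $\mathbf u$. It does not otherwise depend on $y$.*

*Proof.* The idle positions of $\mathbf w$ are filled independently of the others, in a number of ways determined by layers and equalities. So we may assume that no position is idle, and that $\mathbf w$ has at most $k$ positions.

Once layers are fixed, $\Pi$ is a conjunction of label requirements in layers at most $s$, of statements "positions $i$ and $i'$ have a common ancestor in layer $m$", and of negations of these statements. By inclusion–exclusion, it suffices to treat a conjunction without negations.

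For each position of $\mathbf{uw}$, take a path from its layer up to a common root in layer $M$. For each common-ancestor statement, glue the two paths from layer $m$ upward. This gives a layered tree $H$ with label requirements. Call the root and all nodes on the paths of $\mathbf u$ *pinned*.

The solutions $\mathbf w$ correspond bijectively to the maps $H\to T_y$ that preserve layers and parents, meet the label requirements, and send the paths of $\mathbf u$ to its actual ancestors. These maps need not be injective. The pattern of $\mathbf u$ determines whether the conditions on pinned nodes are consistent. If they are not, the count is zero.

Let $\eta$ be an unpinned node. Let $\mu_\eta(a)$ count the admissible maps of its subtree that send $\eta$ to a given node with label $a$ in the same layer. This is well defined, because the layer and label of a node determine the subtree below it. If instead the *parent* of $\eta$ is sent to a node with label $a$, the number of maps is
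$$\nu_\eta(a)=a\sum_{p\in P}\mu_\eta(p)+(R-a)\sum_{q\in Q}\mu_\eta(q),$$
which is affine in $a$.

Suppose $\eta$ lies in a layer at least $s+1$. Then it has no label requirement, so $\mu_\eta=\prod_{\eta'}\nu_{\eta'}$, where $\eta'$ ranges over its children. Distinct children lie on the paths of distinct positions of $\mathbf w$, so there are at most $k$ of them. Hence $\mu_\eta$ is a polynomial of degree at most $k$, and by (1), $\nu_\eta$ is constant.

The total count is the product of the $\nu_\eta$ over unpinned $\eta$ with a pinned parent, each evaluated at the label of that parent's image. If the parent lies in a layer at least $s+2$, as the root does, the factor is constant. Otherwise its label is part of the $(s+1)$-pattern of $\mathbf u$. ∎

**Part 1.** We show that for $r\le M-2$, the color $\chi^r_{v^y}(\mathbf u)$ is a function of the $(r+1)$-pattern of $\mathbf u$, and that this function is the same for both values of $y$.

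For $r=0$, the $1$-pattern determines the weights, biases, and row and column sums. The only orbit sum that could depend on $y$ is that of $b_1$. By (1) in degree one, the biases of the leaves below each node of layer $2$ have the same sum, so it does not. The induction step from $r$ to $r+1$ is Lemma C.2 with $s=r+1$.

Taking $\mathbf u=\varnothing$ gives $\chi^{M-2}_{v^0}(\varnothing)=\chi^{M-2}_{v^1}(\varnothing)$. By Lemma 4.1(1), $v^0,v^1$ is a fooling pair. Theorem 5.1(1) gives the matching upper bound.

**Part 2.** Let $p=\max(1,\deg\sigma)$. Then $f_v(x)$ is an invariant polynomial in $v$ of degree at most $D=1+p+\dots+p^{M-1}$. It is a linear combination of orbit sums of monomials, each involving at most $2D$ hidden neurons. These sums are determined by the multiset of atomic types of $2D$-tuples, and hence by $\chi^1_v(\varnothing)$ at order $2D$. Lemma 4.1(2) gives $L_{4D}\le1$. ∎

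## D. Proof of the Lower Bound in Theorem 5.3

Put $t=\lceil33k^{1/j}\rceil$ and $n=2^{20}tk$. Then
$$(t/4)^j>8k,\qquad n2^t\le k4^t\le d.\tag{2}$$
Let $X=X_1\sqcup\dots\sqcup X_{M-1}$ be a set of *gates*, with $n$ gates in each layer. A gate $g\in X_m$ with $m\ge2$ will have a set $I(g)\subseteq X_{m-1}$ of at most $t$ inputs. Gates in $X_1$ have no inputs.

Write $S(g)=\{g\}\cup I(g)$ and $S(C)=\bigcup_{g\in C}S(g)$. For $\lambda\subseteq X_m$, let $\partial\lambda$ be the set of gates that are inputs of exactly one member of $\lambda$.

**Lemma D.1 (Expansion).** *The inputs can be chosen so that $|\partial\lambda|\ge\frac34t|\lambda|$ for all $m\ge2$ and all $\lambda\subseteq X_m$ with $|\lambda|\le16k$.*

*Proof.* We wire one layer and repeat that wiring. Each gate draws $t$ independent uniform inputs. Among the $ts$ draws of $s\le16k$ given gates, each repeats an earlier draw with conditional probability at most $ts/n$.

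Put $\xi=256ts/n\le2^{-8}$. The probability of more than $ts/8$ repeats is at most $2^{ts}(ts/n)^{ts/8}=\xi^{ts/8}$. There are at most $(3n/s)^s=(768t/\xi)^s$ sets of size $s$. Since $t\ge33$, the total failure probability is at most $\sum_{s\ge1}(768t\,2^{8-t})^s<1$. With at most $ts/8$ repeats, at least $3ts/4$ values are drawn exactly once. ∎

Call $C\subseteq X$ *closed* if $|\partial\lambda\setminus S(C)|\ge t|\lambda|/4$ for all $m\ge2$ and all $\lambda\subseteq X_m\setminus C$ with $|\lambda|\le8k$. The empty set is closed.

**Lemma D.2 (Closure).** *Every set $T$ of at most $2k$ gates lies in a closed set of size at most $8k$.*

*Proof.* Start with $C=T$, and add a violating set $\lambda$ as long as one exists. Let $A$ be the union of the added sets, and put $A_m=A\cap X_m$. We show that $|A|\le3|T|$ throughout. If this holds before a step, then $|A|\le14k$ after it, so Lemma D.1 applies to each $A_m$.

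Each $h\in\partial A_m$ lies in $\partial\lambda$ for one added set $\lambda$. At most $t|A|/4$ of these gates, over all $m$, were outside $S(C)$ when their $\lambda$ was added. Every other one lies in $S(T)\cup A$, because it is not an input of any other added gate. Hence
$$\tfrac34t|A|\le\tfrac14t|A|+(t+1)|T|+|A|,$$
which gives $|A|\le3|T|$. ∎

**The MLPs.** An $\mathbb F_2$-vector $e$ *satisfies* $g$ if $\sum_{h\in S(g)}e_h=0$. Fix a gate $g^*\in X_{M-1}$.

- A gate $g\in X_1$ has two neurons $(g,a)$, $a\in\mathbb F_2^{\{g\}}$, with bias $1[a=0]$.
- Any other gate $g$ has one neuron $(g,a)$ for each $a\in\mathbb F_2^{S(g)}$ that satisfies $g$. These neurons have bias $1$.
- The weight from $(h,a')$ to $(g,a)$ is $-1$ if $h\in I(g)$ and $a_h\ne a'_h$.
- In $v^y$, the output weight of $(g^*,a)$ is $1[a_{g^*}\ne y]$.

All other entries are zero. By (2), the neurons fit in width $d$.

By induction, $(g,a)$ has activation $1[a=0]$. Indeed, above layer $1$ its pre-activation is $1-|\{h\in I(g):a_h=1\}|$, and a nonzero satisfying $a$ is nonzero on $I(g)$. So $f_{v^y}\equiv y$.

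**Shifts.** Call $e\in\mathbb F_2^X$ *$s$-good* for $\mathbf u$ if

- $e_{g^*}=1$;
- $e$ vanishes on $X_1\cup\dots\cup X_s$;
- $e$ satisfies every gate of some closed set that contains the gates of $\mathbf u$.

Then $\mathbf u+e$ is obtained by replacing each $(g,a)$ with $(g,a+e|_{S(g)})$ and keeping idle neurons fixed.

**Lemma D.3 (Extension).** *Let $s\ge0$, let $e$ be $(s+j)$-good for $\mathbf u$, and let $T$ be a set of at most $2k$ gates containing those of $\mathbf u$. There is an $e'$ with $\mathbf u+e'=\mathbf u+e$ that is $s$-good for every tuple whose gates lie in $T$.*

*Proof.* Let $C$ be the closed set that comes with $e$. Let $C'\supseteq T$ be closed with $|C'|\le8k$. Put
$$Z=S(C)\cup\{g^*\}\cup X_1\cup\dots\cup X_s .$$
It suffices to find an $e'$ that agrees with $e$ on $Z$ and satisfies all gates in $C'\setminus C$.

Suppose this linear system has no solution. Then for some $\lambda\subseteq C'\setminus C$, the sum of the equations of $\lambda$ involves only coordinates in $Z$ and is violated by $e$. Write $\lambda_m=\lambda\cap X_m$. Since $e$ vanishes up to layer $s+j$, some $\lambda_m$ with $m>s+j$ is nonempty.

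Let $m\ge s+2$ and $h\in\partial\lambda_m\setminus S(C)$. Then $h\notin Z$, so its coordinate must cancel in the sum. It occurs in exactly one equation of $\lambda_m$, and the only equation from another layer that contains it is its own. Hence $h\in\lambda_{m-1}$. As $C$ is closed, $|\lambda_{m-1}|\ge(t/4)|\lambda_m|$. Iterating gives $|\lambda_{s+1}|\ge(t/4)^j>8k$, which contradicts $|C'|\le8k$. ∎

**Conclusion of the proof.** We claim that
$$\chi^r_{v^0}(\mathbf u)=\chi^r_{v^1}(\mathbf u+e)\qquad\text{whenever }e\text{ is }jr\text{-good for }\mathbf u.$$

Let $r=0$. A shift preserves equalities and the weights between hidden neurons. It preserves biases, because satisfying $g\in X_1$ means $e_g=0$. It matches the output weights, because $e_{g^*}=1$. Finally, each coordinate of $a$ takes each value on half the neurons of a gate. So the remaining row and column sums depend only on the gate, and the orbit sums do not depend on $y$.

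For the step from $r$ to $r+1$, partition $U^k$ into cells according to the gate, or the idle neuron, at each position. For each cell, apply Lemma D.3 with $s=jr$ to the gates of $\mathbf u$ and of the cell. The map $\mathbf w\mapsto\mathbf w+e'$ permutes the cell. By induction, corresponding selections from $\mathbf{uw}$ and $(\mathbf u+e)(\mathbf w+e')$ have equal colors in round $r$. This proves the claim.

The indicator vector of $g^*$ is $(M-2)$-good for the empty tuple. So $\chi^r_{v^0}(\varnothing)=\chi^r_{v^1}(\varnothing)$ whenever $jr\le M-2$, and Lemma 4.1(1) proves part 1. ∎

## E. Proof of the Upper Bounds in Theorem 5.3

We use the following weighted form of Zemlyachenko's valence reduction.

**Lemma E.1.** *Let $W$ be a $d\times d$ matrix and $\Delta\ge2$. There is a set of at most $2d/\Delta$ rows with the following property. If the columns are grouped by their entries in these rows, then every row of $W$ is constant on each group, apart from at most $\Delta$ entries.*

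*Proof.* Start with no rows, and track the potential $\sum_B\max(|B|-\Delta/2,0)$, summed over the groups $B$. It lies in $[0,d]$ and never increases when groups split.

If a row violates the property on a group $B$, add that row. Then $B$ splits into parts of size less than $|B|-\Delta$. Whether none, one, or several of these parts exceed $\Delta/2$, the potential drops by at least $\Delta/2$. ∎

**Part 2.** Use refinement of order $\lfloor k/2\rfloor$, and put $\Delta=\lceil16jd/k\rceil\le17jd/k$. The hypothesis reads $(68jd/k)^{2j}\le k$, so
$$2jd/\Delta\le k/8,\qquad(2\Delta^2)^j\le k/8 .$$
All tuples below therefore have length at most $k/4$.

Fix $x$ and two weight vectors $v,v'$. Primed neurons and colors refer to $v'$. Say that layer $m$ is *resolved in round $r$* if any $u,u'\in U_m$ with $\chi^r(u)=\chi'^r(u')$ have equal activations. Layer $1$ is resolved in round $1$.

We show that if layer $m$ is resolved in round $r\ge1$, then layer $m+j$ is resolved in round $r+3$. The same argument applies to a final stretch of fewer than $j$ layers.

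Let $u,u'\in U_{m+j}$ have equal colors in round $r+3$. Let $\mathbf s$ list the neurons whose rows Lemma E.1 selects in the matrices $W_{m+1},\dots,W_{m+j}$ of $v$. By (R2), some $\mathbf s'$ satisfies
$$\chi^{r+2}(u\mathbf s)=\chi'^{r+2}(u'\mathbf s').\tag{3}$$
Group the neurons of each layer by their weights into $\mathbf s$, respectively $\mathbf s'$. Two groups correspond if these weights are the same.

Say that $\mathbf z$ *matches* $\mathbf z'$ if $\chi^r(\mathbf{sz})=\chi'^r(\mathbf s'\mathbf z')$. A *witness* for a pair $(w,w')$ is a tuple that starts with $w$ and matches no tuple starting with $w'$. By (R2),
$$\chi^{r+1}(\mathbf sw)=\chi'^{r+1}(\mathbf s'w')\quad\Longrightarrow\quad(w,w')\text{ has no witness}.\tag{4}$$

*Claim.* For $0\le i\le j$, every pair in layer $m+i$ with different activations has a witness of length at most $(2\Delta^2)^i$.

For $i=0$, the tuple $(w)$ is a witness, because layer $m$ is resolved.

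Assume the claim for $i<j$. By (3), (R1) and (R2), some bijection of layer $m+i$ carries $\chi^{r+1}(\mathbf s\,\cdot)$ to $\chi'^{r+1}(\mathbf s'\cdot)$. It respects groups. By (4) and the induction hypothesis, it also preserves activations. So corresponding groups have the same total activation.

Let $w,w'$ in layer $m+i+1$ have different activations. If $(w)$ does not match $(w')$, it is a witness. Otherwise their biases agree, so some corresponding groups $B,B'$ contribute differently to their pre-activations.

By Lemma E.1, the weights from $B$ into $w$ equal some $\theta$, except on a set $E$ with $|E|\le\Delta$. Let $E'$ be the set of neurons of $B'$ whose weight into $w'$ is not $\theta$. Since $w$ matches $w'$ and $r\ge1$, (R2) gives $|E'|=|E|$. Subtracting $\theta$ times the common total activation yields
$$\sum_{p\in E}\big(W(w,p)-\theta\big)\operatorname{act}(p)\ \ne\sum_{p'\in E'}\big(W'(w',p')-\theta\big)\operatorname{act}'(p').\tag{5}$$

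Let $\mathbf z$ consist of $w$, then $E$, and then a witness for each pair in $E\times E'$ with different activations. Its length is at most $1+\Delta+\Delta^2(2\Delta^2)^i\le(2\Delta^2)^{i+1}$.

Suppose $\mathbf z$ matches a tuple starting with $w'$. Atomic types then give a bijection $E\to E'$ that preserves the weights into $w$ and $w'$. By (5), it sends some $p$ to a neuron $p'$ with a different activation. By (R1), the witness for $(p,p')$ inside $\mathbf z$ matches a tuple starting with $p'$, which is a contradiction. This proves the claim.

By (3) and (4), the pair $(u,u')$ has no witness, so its activations agree. Thus layer $m+j$ is resolved in round $r+3$.

Layer $M-1$ is therefore resolved in round $r^*=1+3\lceil(M-2)/j\rceil$. If $\chi^{r^*+1}(\varnothing)=\chi'^{r^*+1}(\varnothing)$, then some bijection of $U_{M-1}$ preserves activations and output weights, and the output biases agree. Hence $f_v(x)=f_{v'}(x)$. Lemma 4.1(2) gives $L_k\le3\lceil M/j\rceil+2$.

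**Part 3.** Use refinement of order $2d$. Let $\boldsymbol\pi_a$ denote an ordering of $U_a$, taken to be empty for $a\in\{0,M\}$. We claim that for $0<c-a\le2^r$, the color $\chi^r_v(\boldsymbol\pi_a\boldsymbol\pi_c)$ determines the map that the MLP computes from layer $a$ to layer $c$, written in these orderings.

For $c=a+1$, the atomic type determines this map. For the induction step, split the interval at its midpoint $b$. Take any element of the multiset in which $\mathbf w$ begins with an ordering $\boldsymbol\pi_b$. It lists the colors of $\boldsymbol\pi_a\boldsymbol\pi_b$ and $\boldsymbol\pi_b\boldsymbol\pi_c$, and we compose the two maps they determine.

So $\chi^{\lceil\log M\rceil}_v(\varnothing)$ determines $f_v$, and Lemma 4.1(2) applies. ∎

## F. Proof of Corollary 5.4

We use the following special case of Theorem 5.2B of Dixon and Mortimer (1996). *Let $d\ge20$ and $r=\lfloor d/4\rfloor$. If $K\le S_d$ has index less than $\binom dr$, then $K$ preserves a set $Y$ with $|Y|<r$ and contains the alternating group on the complement of $Y$.*

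**Lemma F.1.** *Let $d\ge20$ and $N<4^{\lfloor d/4\rfloor}$. An equivariant network whose hidden orbits have size at most $N$ computes the same function as a network of the same depth on tuples of length at most $k$, for some $k$ with $4^k\le N$ and $(d/k)^k\le N$.*

*Proof.* Let $H\le G$ be the stabilizer of a hidden unit $\omega$. The group $K_m=H\cap\operatorname{Sym}(U_m)$ has index at most $N<4^r\le\binom dr$ in $\operatorname{Sym}(U_m)$. Let $Y_m$ be the set given by the cited theorem.

The complement of $Y_m$ is the only orbit of $K_m$ with more than $d/2$ points. Since $K_m$ is normal in $H$, the group $H$ preserves $Y_m$. With $\kappa=\sum_m|Y_m|$, it follows that
$$N\ge[G:H]\ge\prod_m\binom d{|Y_m|}\ge\max\{4^\kappa,(d/\kappa)^\kappa\}.$$
Let $k$ be the largest $\kappa$ over all hidden units.

Put $G_0=\prod_m\operatorname{Alt}(U_m)$, and let $\mathbf u$ list $\bigcup_mY_m$. The stabilizer of $\mathbf u$ in $G_0$ fixes $\omega$. So $\gamma\mathbf u\mapsto\gamma\omega$, for $\gamma\in G_0$, is a well-defined $G_0$-equivariant map onto the $G_0$-orbit of $\omega$. Doing this for every $G_0$-orbit gives a surjection $\tilde\Omega_\ell\to\Omega_\ell$ from a disjoint union of tuple orbits.

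Let $E_\ell$ copy values along this surjection, and let $D_\ell$ average over its fibers. Take both to be the identity for $\ell\in\{0,L+1\}$. Then $D_\ell E_\ell$ is the identity, and $E_\ell$ commutes with entrywise maps. Replacing $A_\ell$ by $E_\ell A_\ell D_{\ell-1}$ therefore preserves the function computed.

The new maps are $G_0$-equivariant. Every pair of indices leaves at least two neurons of each layer unused, so its orbits under $G_0$ and $G$ coincide. Hence the new index sets are $G$-sets and the new maps are $G$-equivariant. ∎

**Proof of the corollary.** Take $c=2^{-136}$ and $d$ large. If Lemma F.1 gives $k<2$, we regard the network as having order $2$.

For part 1, suppose first that $N\le d^{c\log d}$. Lemma F.1 gives $k\le\frac12\log N\le\sqrt d$. Then $d^{k/2}\le N$, so $k\le2c\log d$. Theorem 5.3(1) with $j=1$ supplies a fooling pair, contradicting the assumed accuracy.

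This also gives the other bound in part 1 when $d^{1/(6M)}<4$. Otherwise put $k=\lfloor\frac12d^{1/(6M)}\rfloor\ge2$. If $N\le4^k$, then Lemma F.1 and Theorem 5.2(1) supply a fooling pair. So $N>4^k\ge\frac14\,2^{d^{1/(6M)}}$.

For part 2, Lemma F.1 gives a network of order $k=\lfloor cd\rfloor$. Take $j=\lceil\log k\rceil\le\log d$. Then $k\,2^{68k^{1/j}}\le2^{136}k\le d$, so Theorem 5.3(1) gives $L\ge(M-1)/\log d$. ∎
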